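# Estimation of extreme value copulas from two observations per site under arbitrary location effects

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A multivariate extreme value distribution with Gumbel marginals is shown to be determined, up to translation, by the distribution of the difference between two independent copies. This holds in every dimension, without any smoothness condition, and also for marginals whose shape parameters are all positive or all negative. In the Gumbel case, the dependence function can therefore be estimated from $N$ independent sites that share a copula and marginal scales, have arbitrary locations, and supply only two observations each. A rank-based estimator is given whose uniform error is $O\{(\log\log N/\log N)^2\}$ in two dimensions, and $O\{(\log N)^{-\beta}\}$ for every $\beta<1$ in any fixed dimension. No estimator has worst-case error of smaller order than $(\log N)^{-2}$, even with $\log N$ observations per site. In the bivariate Gumbel case the two observations may have different extreme value copulas, and both are identified. When the marginals do not change between periods, this yields an exact and consistent test for a change in dependence.

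*Some key words:* Copula; Dependence function; Extreme value distribution; Incidental parameter; Minimax rate; Monge–Ampère equation; Phase retrieval.

## 1. INTRODUCTION

Records of environmental extremes are often short but numerous. Regional frequency analysis compensates for their length by pooling sites, on the assumption that these differ only through a local factor (Hosking & Wallis, 1997). When several variables are of interest, such as the peak and the volume of a flood, one would like to pool the information on their dependence as well. The local factors are then incidental parameters in the sense of Neyman & Scott (1948), and the error made in estimating them does not average out over sites. This paper asks how short the records may be.

A $d$-variate extreme value copula has the form (Pickands, 1981)

$$C(u)=\exp\{-\ell(-\log u_1,\ldots,-\log u_d)\},\tag{1}$$

where $\ell$ is convex, nondecreasing and homogeneous of order one, with $\max_j x_j\le \ell(x)\le\sum_j x_j$. The restriction $A$ of $\ell$ to the unit simplex $\Delta$ is the dependence function. Suppose that variable $j$ is observed at site $b$ in period $i$, and that

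$$X_{bij}=\theta_{bj}+\tau_{ij}+\sigma_jG_{bij}\qquad(1\le b\le N;\ i=1,2;\ 1\le j\le d).\tag{2}$$

The $2N$ vectors $G_{bi}$ are independent, with copula (1) and standard Gumbel marginals. The constants $\tau_{ij}$ and $\sigma_j>0$ are unknown. Nothing is assumed about the site effects $\theta_{bj}$. They may even depend on the $G_{bi}$, as they do when each record has been standardised by its own mean. On the logarithmic scale, (2) covers Fréchet marginals with unknown indices and site-specific scale factors.

Capéraà, Fougères & Genest (1997) estimated $A$ when $d=2$ and the marginals are known, and singled out unknown marginals as the problem most in need of attention. Genest & Segers (2009) and Gudendorf & Segers (2012) solved it for one long sample by means of ranks. Bücher, Kinsvater & Kojadinovic (2017) allowed a fixed number of known breaks in the marginals. For threshold exceedances, Einmahl & Zhou (2024) allowed a trend common to all variables, while Hu & Hou (2024) allowed different trends and estimated a function that combines them with the dependence. None of these results covers marginals that change freely after every second observation.

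In model (2), all that is free of the site effects is the difference between the two periods. Its distribution gives the modulus of the characteristic function of $G_{bi}$, but not the phase. The main result of this paper is that the modulus nonetheless determines $A$, in every dimension and with an explicit modulus of continuity. A uniformly consistent estimator follows. Its rate is logarithmic. This is shown to be unavoidable, and for $d=2$ the rate is optimal up to a factor $(\log\log N)^2$.

The problem differs from the usual one of repeated measurements. If the site effects formed a random sample independent of the maxima, identification would follow from the lemma of Kotlarski (1967) and its extensions (Evdokimov & White, 2012). That lemma also applies to the differences when there are three periods. With two periods, it gives nothing if the effects depend on the maxima, and no uniform bound if their spread is unrestricted. Methods based on differences of pairs, such as that of Delaigle, Hall & Meister (2008), dispose of the phase by assuming symmetric errors, which excludes Gumbel variables.

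A bivariate identity that suggests the result is derived in § 2. The main result, Proposition 3·3, is stated in § 3 and used in § 4 to construct the estimator. A lower bound is given in § 5 and a test for a change in dependence in § 6. The longer proofs appear in four appendices. Throughout, $\|\cdot\|$ is the supremum norm, and $K$ and $c$ are positive constants, varying from line to line, that depend only on $d$ and on the exponents $M$ and $\beta$ below.

## 2. MOTIVATION

Let $G$ have copula (1) and standard Gumbel marginals, and put $U_j=\exp(-e^{-G_j})$. Capéraà et al. (1997, Proposition 2·1) showed that, for $d=2$, the distribution of the ratio $Z=\log U_1/\log(U_1U_2)$ determines $A$. This ratio is unaffected by a shift common to the two variables. To remove a shift common to two periods, take an independent copy $G'$, put $D=G-G'$, and form the same ratio across periods:

$$Z_j=\frac{\log U_j'}{\log (U_jU_j')}=\frac1{1+e^{-D_j}}\qquad(1\le j\le d).$$

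Each $Z_j$ is uniform. Their joint distribution function, denoted by $C_A^*$, is the copula of $D$. The question is whether $C_A^*$ determines $A$.

Let $\Gamma$ be a standard Gumbel variable and $L$ a standard logistic variable. By homogeneity,

$$\mathrm{pr}(G\le x)=\mathrm{pr}\{\ell(e^{\Gamma-x_1},\ldots,e^{\Gamma-x_d})\le1\}.\tag{3}$$

For $d=2$ and $t>0$, let $\lambda_A(t)$ be the solution $\lambda$ of $\ell(e^{-\lambda},e^{-t})=1$, and put $\lambda_A(t)=0$ for $t\le0$. This function describes the set $\{\ell\le1\}$, so it determines $A$. It is integrable, because $0\le\lambda_A(t)\le-\log(1-e^{-t})$ for $t>0$.

**PROPOSITION 2·1.** *Let $G$ and $G'$ be independent bivariate vectors with standard Gumbel marginals and extreme value copulas generated by $A$ and $B$. If $D=G-G'$, then for all real $x$*

$$E\{(D_1-D_2)1(D_2\le x)\}=E\{\lambda_A(x-L)+\lambda_B(L-x)\}.\tag{4}$$

*The distribution of $D$ determines both $A$ and $B$.*

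To prove this, use (3) to write

$$\begin{aligned}E\{(G_1-G_2)1(G_2\le y)\}&=\int\{\mathrm{pr}(G_2\le s,\,G_2\le y)-\mathrm{pr}(G_1\le s,\,G_2\le y)\}\,ds\\&=\int\mathrm{pr}\{\Gamma\le s<\Gamma+\lambda_A(y-\Gamma)\}\,ds=E\{\lambda_A(y-\Gamma)\}.\end{aligned}$$

Conditioning on $G'$ and taking $y=x+G_2'$ gives the first term of (4). Since $G_1'-G_2'$ has mean zero, the remaining contribution is $E\{(G_1'-G_2')1(G_2'<G_2-x)\}$, which is the second term. The right-hand side of (4) is the convolution of $\lambda_A(t)+\lambda_B(-t)$ with the logistic density, whose Fourier transform has no zeros. This sum is therefore determined, and its two terms are supported on opposite half-lines.

The argument reduces the problem to a linear one, in which a single known marginal serves as a reference. A different argument will be used in general dimension.

## 3. IDENTIFICATION AND STABILITY IN ARBITRARY DIMENSION

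For $v\in\mathbb R^d$ and $p\in\Delta$, define

$$W(v)=\log\ell(e^{v_1},\ldots,e^{v_d}),\qquad\Omega(p)=\sup_v\{p\cdot v-W(v)\}.$$

The function $W$ is nondecreasing, and $W(v+t\mathbf 1)=W(v)+t$, where $\mathbf 1=(1,\ldots,1)$. For $d=2$, $\Omega'$ is the quantile function of $\log\{Z/(1-Z)\}$. Conjugates of this kind are used as generalised entropies in the theory of discrete choice (Galichon & Salanié, 2022).

Derivatives and integrals on $\Delta$ refer to the coordinates $p_1,\ldots,p_{d-1}$. Put $p_*=\min_{j\le d}p_j$ and $V=\{v\in\mathbb R^d:v_d=0\}$. Let $\Sigma(p)$ be the matrix with entries $p_j1(j=k)-p_jp_k$, for $j,k<d$.

**PROPOSITION 3·1.** *The following hold for every dependence function.*

(i) *One has $W(v)=\max_{p\in\Delta}\{p\cdot v-\Omega(p)\}$. In the interior of $\Delta$, the gradient $\nabla\Omega$ is locally Lipschitz, and $0\le\nabla^2\Omega\le\Sigma^{-1}$ almost everywhere.*

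(ii) *One has $|\nabla\Omega|\le K\log(1/p_*)$, and $|\Omega(p)-\Omega(p')|\le K\delta\log(1/\delta)$ whenever $|p-p'|\le\delta\le\frac12$. On the facet $p_j=0$, $\Omega$ is the conjugate associated with the remaining $d-1$ variables.*

(iii) *If $f_A=\det\nabla^2\Omega$ and $\phi\ge0$ is measurable and vanishes on the boundary of $\Delta$, then*

$$\int_V\phi\{\nabla W(v)\}\,dv=\int_\Delta\phi(p)f_A(p)\,dp.$$

Thus $\Omega$ has locally bounded curvature even when $A$ has kinks. The next result shows that the distribution of $D$ determines the weighted moments of $f_A$.

**PROPOSITION 3·2.** *For each $M>0$ there exist $c,\varepsilon_0>0$ with the following property. Suppose that $\|C_A^*-C_B^*\|\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0$, and let $r$ be the integer part of $c\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Then*

$$\left|\int_\Delta P(a\cdot p)\prod_{j=1}^dp_j^2\,\{f_A(p)-f_B(p)\}\,dp\right|\le r^{-M}\tag{5}$$

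*for all $a\in[0,1]^d$ and all polynomials $P$ of degree at most $r$ with $|P|\le1$ on $[0,1]$.*

The idea is geometric. By (3), the distribution function of $-G$ is obtained by sliding the convex set $\{W\le0\}$ at random along the diagonal. Removing this known smoothing from the distribution of $D$ leaves derivatives of the covariogram of the set, that is, of the volume of its intersection with its translates. Small translations reveal the distribution of the normals to the boundary, as in Matheron (1975).

For a bounded convex body, opposite normals are confounded. Its covariogram determines it up to translation and reflection in the plane (Averkov & Bianchi, 2009), but need not do so in four or more dimensions (Bianchi, 2005). Here all the normals lie in one orthant, so $f_A$ is recovered. It remains to solve the Monge–Ampère equation $\det\nabla^2\Omega=f_A$, with boundary values supplied by induction on $d$.

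**PROPOSITION 3·3.** *For every $d\ge2$, the map $A\mapsto C_A^*$ is one-to-one. More precisely, for each $0<\beta<1$ there exist $K,\varepsilon_0>0$ such that, if $\|C_A^*-C_B^*\|\le\varepsilon$ and $0<\varepsilon\le\varepsilon_0$, then*

$$\|A-B\|\le\begin{cases}K\{\log\log(1/\varepsilon)/\log(1/\varepsilon)\}^2&\text{if }d=2,\\K\{\log(1/\varepsilon)\}^{-\beta}&\text{if }d\ge3.\end{cases}$$

Uniqueness for the Monge–Ampère equation is classical (Gutiérrez, 2016, Ch. 1). The general stability bounds for the related Minkowski problem have exponents that deteriorate with the dimension (Hug & Schneider, 2002). The curvature bound in Proposition 3·1 prevents such a loss here.

The Gumbel case is the difficult one. For the other two types, the dependence can be read from the tails of the difference.

**PROPOSITION 3·4.** *Let $X$ have an extreme value copula and generalised extreme value marginals whose shape parameters are all positive, all zero or all negative. Let $X'$ be an independent copy. Among all multivariate extreme value distributions, that of $X$ is determined up to translation by the distribution of $X-X'$.*

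Proposition 3·3 also applies to spatial data. Suppose that $\theta(s)+G(s)$ and $\theta(s)+G'(s)$ are observed on an infinite lattice, where $G$ and $G'$ are independent copies of a stationary, mixing, max-stable field with standard Gumbel marginals. The difference field is mixing, so its finite-dimensional distributions are almost sure limits of spatial averages. Two maps therefore determine the entire distribution of $G$, whatever the surface $\theta$ may be.

## 4. DEFINITION OF AN ESTIMATOR

In model (2), the vectors $X_{b1}-X_{b2}$ form a random sample with continuous marginals and copula $C_A^*$. Let $C_N$ be their empirical copula. Fix a sequence that is dense in the set of $d$-variate dependence functions, and let $A_N$ be its first member such that

$$\|C_N-C^*_{A_N}\|\le\inf_B\|C_N-C_B^*\|+N^{-1}.\tag{6}$$

Such a member exists because $B\mapsto C_B^*$ is continuous. The estimator is a genuine dependence function. It involves no bandwidth, and it depends only on the ranks of the differences.

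**PROPOSITION 4·1.** *Assume model (2), with $N\ge3$, and fix $0<\beta<1$. Let $\delta_N=(\log\log N/\log N)^2$ if $d=2$, and $\delta_N=(\log N)^{-\beta}$ if $d\ge3$. Then*

$$E\|A_N-A\|\le K\delta_N$$

*for every dependence function $A$, every choice of $\sigma$ and $\tau$, and arbitrary site effects. Moreover, $\|A_N-A\|=O(\delta_N)$ almost surely.*

Indeed, the inequality of Kiefer (1961), applied to the joint and marginal empirical distribution functions, shows that $\|C_N-C_A^*\|\le N^{-1/4}$ outside an event of probability at most $K\exp(-cN^{1/2})$. Outside that event, (6) gives $\|C^*_{A_N}-C^*_A\|\le3N^{-1/4}$, and Proposition 3·3 applies. The conclusions follow from the bound $\|A_N-A\|\le1$ and the Borel–Cantelli lemma.

One observation per site would not suffice. Maxima generated by $A$, shifted by independent Gumbel effects generated by $B$, have the same distribution as when the roles of $A$ and $B$ are exchanged.

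## 5. COMPARISON WITH ARBITRARY ESTIMATORS

Logarithmic rates are familiar in deconvolution with very smooth errors (Fan, 1991). One might still suspect that the rate above results from discarding everything but the differences, or from the extreme shortness of the records. The next result rules out both explanations.

**PROPOSITION 5·1.** *Extend model (2) to $m\le\log N$ independent periods. Suppose it is known that $\tau_{ij}=0$, that $\sigma_j=1$, and that the $\theta_{bj}$ are constants in $[-1,1]$. For all large $N$, every estimator $\hat A$ satisfies*

$$\sup_{A,\theta}E\|\hat A-A\|\ge c(\log N)^{-2}.$$

*For $d=2$, the same bound holds for the $L_1$ error and for the error at $t=\frac12$.*

The bivariate minimax rate is thus $(\log N)^{-2}$, up to a factor $(\log\log N)^2$, for every record length between $2$ and $\log N$. This is also true of the single coefficient $2\{1-A(\frac12)\}$ of Tawn (1988).

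## 6. TEST FOR A CHANGE IN DEPENDENCE

Take $d=2$ and $\tau_{ij}=0$ in model (2), but let the two periods have dependence functions $A$ and $B$. Write $(D_{b1},D_{b2})$ for the difference observed at site $b$, and put

$$T_N=\sup_{x>0}\left|\sum_{b=1}^ND_{b1}1(|D_{b2}|\le x)\right|.$$

Reject the hypothesis $A=B$ when $T_N$ exceeds the $1-\alpha$ quantile of the values obtained by changing the signs of the $N$ difference vectors in all possible ways.

**PROPOSITION 6·1.** *For arbitrary site effects and scales, this test has level at most $\alpha$ for every $N$. Its power tends to one against every fixed pair $A\ne B$.*

The first assertion holds because the differences are centrally symmetric when $A=B$. For the second, one may take $\sigma_j=1$. If $g(x)$ denotes either side of (4), then $E\{D_11(|D_2|\le x)\}=g(x)-g(-x)$. This vanishes for all $x>0$ only if $\lambda_A(t)+\lambda_B(-t)$ is even, that is, only if $A=B$. Otherwise $\liminf T_N/N>0$ almost surely. On the other hand, Kolmogorov's maximal inequality bounds the critical value by $(\sum_bD_{b1}^2/\alpha)^{1/2}$, which is almost surely $O(N^{1/2})$.

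## 7. DISCUSSION

Three theoretical questions remain open. First, for $d\ge3$ the exponents in Propositions 4·1 and 5·1 do not match: the results place the optimal exponent between 1 and 2. Secondly, Proposition 3·4 does not cover marginals of mixed types. Thirdly, the scales in (2) are common to all sites. If they too were arbitrary, the only invariants of two observations would be the signs of the differences, which for $d=2$ give Kendall's tau and nothing else. Whether three observations would then suffice is not settled here.

No claim is made about the cost of solving (6), or about small samples. Proposition 5·1 is in fact a warning for practice. Extremal dependence is identified from very short records, but pooling them cannot guarantee an accurate estimate of $A$ unless further restrictions are imposed on its shape.

## APPENDIX 1

### *Proof of Proposition 3·1*

Let $\mathcal Z=\{z\ge0:z\cdot x\le\ell(x)\text{ for all }x\ge0\}$ be the dependency set of Molchanov (2008). It is compact and convex, $\Delta\subset\mathcal Z\subset[0,1]^d$, and $\ell(x)=\max_{z\in\mathcal Z}z\cdot x$. The identity

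$$\log\sum_jz_je^{v_j}=\max_{p\in\Delta}\Big\{p\cdot v-\sum_jp_j\log(p_j/z_j)\Big\}$$

shows that $W$ is the conjugate of $\min_{z\in\mathcal Z}\sum_jp_j\log(p_j/z_j)$. This function of $p$ is finite on $\Delta$. It is convex and lower semicontinuous, because relative entropy has these properties jointly in $(p,z)$. It therefore equals $\Omega$, and

$$\sum_jp_j\log p_j-\Omega(p)=\max_{z\in\mathcal Z}\sum_jp_j\log z_j$$

is convex as well. A function that is both convex and locally semiconcave has a locally Lipschitz gradient (Cannarsa & Sinestrari, 2004, § 3.3). Since $\sum_jp_j\log p_j$ has Hessian $\Sigma^{-1}$, (i) follows.

By subadditivity, $\ell$ is Lipschitz with constant one in each argument. Hence every subgradient $p$ of $W$ at $v$ satisfies

$$0\le p_j\le\exp(v_j-\max_kv_k).\tag{A1·1}$$

Taking $v=(\nabla\Omega(p),0)$ gives the gradient bound in (ii). To compare $\Omega(p)$ with $\Omega(p')$, move both points a fraction $\delta$ of the way to the centre of $\Delta$, and integrate this bound along the three resulting segments. Boundary points are included, since a closed convex function is continuous along segments. If $p_j=0$, the supremum defining $\Omega$ is approached as $v_j\to-\infty$, which proves the assertion about facets.

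Finally, $W$ is differentiable at almost every $v\in V$. For such $v$, the equation $(\nabla\Omega(p),0)=v$ has the single solution $p=\nabla W(v)$ if this point is interior, and has no solution otherwise. Part (iii) is therefore the area formula for the locally Lipschitz map $\nabla\Omega$.

## APPENDIX 2

### *Proof of Proposition 3·2*

*Step 1: an exact identity.* Fix $0<h\le1$. Let $e_j$ be the $j$th unit vector and $1_S$ the indicator vector of $S\subset\{1,\ldots,d\}$. Define

$$s(z)=\sum_S(-1)^{|S|}1\{W(z+h1_S)\le0\}.$$

By (3), $\mathrm{pr}\{-G\in z+[0,h)^d\}=E\{s(z+\Gamma\mathbf 1)\}$. If $v\in V$, if $v_j$ is its smallest coordinate and if $|u|_\infty\le2$, then (A1·1) gives

$$0\le W(v+u+he_j)-W(v+u)\le Khe^{-|v|_\infty}.\tag{A2·1}$$

Pairing $S$ with $S\cup\{j\}$ yields $\int|s(v+x\mathbf 1)|\,dx\le Khe^{-|v|_\infty}$. Thus $s$ is bounded and integrable. Put $\gamma(b)=\int s(z+b)s(z)\,dz$. Since $s(z)=0$ unless $-h<W(z)\le0$, the function $t\mapsto\gamma(b-t\mathbf 1)$ has compact support.

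The difference of two independent copies of $\Gamma$ is distributed as $L$, and $D$ is symmetric. Integrating the product of the two box probabilities over $z$ therefore gives

$$T_A(b):=E\prod_{j=1}^d(h-|D_j-b_j|)_+=E\{\gamma(b+L\mathbf 1)\}.$$

Given a polynomial $R$, put

$$q=-R'',\qquad q^\circ(t)=\frac1{2\pi}\int_{-\pi}^\pi q(t+iu)\,du.$$

Expanding the identity $E(e^{zL})=\pi z/\sin(\pi z)$ in powers of $z$ shows that $E\{q^\circ(t+L)\}=q(t)$. Consequently

$$\begin{aligned}J_A&:=\int q^\circ(t)T_A(b-t\mathbf 1)\,dt=\int q(t)\gamma(b-t\mathbf 1)\,dt\\&=\int_V\iint q(x-x')\,s(v+x\mathbf 1)\,s(v+b+x'\mathbf 1)\,dx\,dx'\,dv\\&=\int_V\sum_{S,S'}(-1)^{|S|+|S'|}R\{W(v+b+h1_{S'})-W(v+h1_S)\}\,dv.\end{aligned}\tag{A2·2}$$

The last line uses $q(x-x')=\partial_x\partial_{x'}R(x-x')$ and the fact that the signs $(-1)^{|S|}$ sum to zero.

*Step 2: small translations.* Let $Q$ be the $2d$-fold integral of $P$ from the origin, and choose

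$$\kappa=r^{-M-3},\quad y=\kappa^{2d}r^{-M-d},\quad h=\kappa y,\quad b=ya,\quad R(t)=(-1)^d\kappa^{-2d}Q(t/y).$$

The arguments of $Q$ in (A2·2) lie in $[-\kappa,1+\kappa]$. As $\kappa r^2\le1$, the polynomial inequalities of Chebyshev and Markov give $|P|\le K$, $|Q'|\le K$ and $|P'|\le Kr^2$ on this interval.

Suppose first that $W$ is replaced, in the sum in (A2·2), by its tangent plane at $v$, with gradient $p=\nabla W(v)$. The sum becomes $\kappa^{-2d}$ times the result of applying to $Q$, at the point $a\cdot p$, the central second differences with steps $\kappa p_1,\ldots,\kappa p_d$. This equals

$$\prod_jp_j^2\,\{P(a\cdot p)+O(\kappa r^2)\}.$$

By (A1·1), $\prod_jp_j^2\le e^{-2|v|_\infty}$, so the remainder integrates to $O(r^{-M-1})$.

Next consider the error due to this replacement. For $|u|_\infty\le2y$, convexity gives

$$0\le W(v+u)-W(v)-p\cdot u\le\sum_{j=1}^d\{W(v+2dye_j)+W(v-2dye_j)-2W(v)\}.$$

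For $j<d$, the $j$th term integrates to at most $(2dy)^2$ along any line parallel to $e_j$, because the corresponding slope of $W$ is monotone with values in $[0,1]$. The last term is a second difference in the direction $\mathbf 1-e_d\in V$, and is treated in the same way. The region $|v|_\infty\le r$ thus contributes an error of at most

$$K\kappa^{-2d}y^{-1}r^{d-2}y^2=Kr^{-M-2}.$$

Outside this region, pairing terms as in (A2·1) bounds both the exact and the linearised sums by $K\kappa^{-2d}e^{-|v|_\infty}$, whose integral is exponentially small in $r$. Proposition 3·1(iii) now yields

$$J_A=\int_\Delta P(a\cdot p)\prod_jp_j^2\,f_A(p)\,dp+O(r^{-M-1}),\tag{A2·3}$$

uniformly in $A$, $a$ and $P$.

*Step 3: comparison of $A$ and $B$.* The quantity $T_A(b)$ is $h^d$ times an average of probabilities that $D$ lies in a box. Hence $|T_A-T_B|\le2^d\varepsilon$. Since $D_1$ is logistic, both functions are at most $Ke^{-|t|}$ at $b-t\mathbf 1$. It follows that

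$$|T_A(b-t\mathbf 1)-T_B(b-t\mathbf 1)|\le K\varepsilon^{1/2}e^{-|t|/2}.$$

A polynomial of degree $k$ that is bounded by one on $[0,1]$ has modulus at most $\{K(1+|z|)\}^k$ at any complex $z$. Applied to $Q''$, this gives

$$|q^\circ(t)|\le\kappa^{-2d}y^{-2}\{K(1+|t|)/y\}^{r+2d}.$$

As $\kappa$ and $y$ are fixed powers of $r$, one obtains $|J_A-J_B|\le\varepsilon^{1/2}\exp(Kr\log r)$. If the constant in the definition of $r$ is small enough, this is at most $\varepsilon^{1/4}$, which is $O(r^{-M-1})$. Together with (A2·3), this proves (5) for small $\varepsilon$.

## APPENDIX 3

### *Proofs of Propositions 3·3 and 3·4*

Put $w=\Omega_A-\Omega_B$. By Proposition 3·1(i),

$$\|A-B\|\le\|\log A-\log B\|\le\|w\|.$$

It suffices to establish the bounds of Proposition 3·3 for $\|w\|$. Injectivity then follows on letting $\varepsilon\to0$.

*The case $d=2$.* Here $w(0)=w(1)=0$, $w''=f_A-f_B$ and $|p(1-p)w''(p)|\le1$. Let $L_k$ be the Legendre polynomials on $[0,1]$, normalised so that $\|L_k\|=1$ and $\int L_k^2=1/(2k+1)$.

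For $k\ge2$, the double integral of $L_k$ from the origin vanishes to second order at both endpoints, and its modulus is at most $\frac12\min(p,1-p)^2$. It is therefore of the form $p^2(1-p)^2P(p)$, where $P$ has degree $k-2$ and $\|P\|\le2$. Integrate by parts twice and apply (5) with $a=(1,0)$ and $M=4$. The boundary terms vanish by Proposition 3·1(ii), and hence

$$\left|\int_0^1wL_k\right|\le2r^{-4}\qquad(2\le k\le r).\tag{A3·1}$$

Two facts from approximation theory are needed. First, there is a polynomial of degree at most $n$ within uniform distance $Kn^{-2}\|p(1-p)w''\|$ of $w$ (Ditzian & Totik, 1987, Theorems 2.1.1 and 7.2.1). Secondly, the first-order Cesàro means of Legendre series are uniformly bounded operators on $C[0,1]$; this is the zonal case of the corresponding result on the two-dimensional sphere (Dai & Xu, 2013, § 2.4).

Let $n$ be the integer part of $r/2$, and let $\mathcal Vw$ be the average of the Legendre partial sums of $w$ of orders $n,\ldots,2n-1$. By the second fact, $\mathcal V$ is uniformly bounded. It reproduces polynomials of degree $n$, so the first fact gives $\|w-\mathcal Vw\|\le Kr^{-2}$. By (A3·1), $\mathcal Vw$ is within $Kr^{-2}$ of an affine function. Since $w$ vanishes at both endpoints, $\|w\|\le Kr^{-2}$, as required.

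*The case $d\ge3$.* Choose $\beta<\beta'<1$, apply Proposition 3·2 with $M=4d+2$, and put $\rho=r^{-\beta'}$. It will be shown that

$$\|w\|\le\max_{\partial\Delta}|w|+K\rho\log^2(1/\rho).\tag{A3·2}$$

The hypothesis $\|C_A^*-C_B^*\|\le\varepsilon$ is inherited by subsets of the variables. In view of Proposition 3·1(ii), the result then follows from (A3·2) by induction on $d$.

*Step 1: smooth test functions.* If $\omega\in\mathbb R^{d-1}$ and $|\omega|_\infty\le r/20$, then $\sum_{j<d}\omega_jp_j=(r/10)(a\cdot p-\frac12)$ for some $a\in[0,1]^d$. The Taylor polynomial of degree $r$ approximates $e^{ix}$ on $|x|\le r/20$ with error at most $(e/20)^r$. By (5), the Fourier transform of $\prod_jp_j^2(f_A-f_B)$ is therefore $O(r^{-M})$ at these frequencies. It is bounded at all frequencies, by (A1·1) and Proposition 3·1(iii).

Let $k$ be a fixed smooth even probability density, rescaled to have support in $\{|z|_1\le\rho\}$. Suppose that $\phi$ is bounded and vanishes outside $\{p_*\ge2\rho\}$. Then $(\phi*k)/\prod_jp_j^2$ is smooth, is supported in $\{p_*\ge\rho\}$, and has $n$th derivatives of order $\rho^{-n-2d}\|\phi\|$. Parseval's identity gives

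$$\left|\int(\phi*k)(f_A-f_B)\right|\le K\rho^{-2d}r^{d-1}\{r^{-M}+(\rho r)^{-n}\}\|\phi\|\le\rho^{d+2}\|\phi\|,\tag{A3·3}$$

provided that $n$ is a sufficiently large fixed integer and $\varepsilon$ is small.

*Step 2: a linear equation for $w$.* Put $f=f_A+f_B$, and define the averaged cofactor matrix

$$\Phi=\int_0^1\mathrm{cof}\{u\nabla^2\Omega_A+(1-u)\nabla^2\Omega_B\}\,du.$$

The cofactor matrix of a Hessian has divergence-free rows (Evans, 2010, § 8.1.4). By mollification, this remains true in the sense of distributions when the gradient is only locally Lipschitz. Hence

$$f_A-f_B=\mathrm{tr}(\Phi\nabla^2w)=\mathrm{div}(\Phi\nabla w).\tag{A3·4}$$

If $0\le H\le\Sigma^{-1}$, then $\mathrm{cof}\,H\ge(\det H)\Sigma$. The determinant is superadditive on nonnegative definite matrices, and the eigenvalues of $\Sigma$ are at least $p_*/d$. Proposition 3·1(i) thus implies that

$$\Phi\ge f\Sigma/d,\qquad z^{\mathrm T}\Phi z\ge fp_*|z|^2/d^2.\tag{A3·5}$$

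Let $\psi$ be Lipschitz, with compact support in the interior of $\Delta$. For $1\le j\le d$, let $n_j$ be the constant vector $\nabla p_j$. Testing the divergence-free field $\Phi n_j$ against $\psi^2/p_j$ gives

$$\int\frac{\psi^2}{p_j^2}\,n_j^{\mathrm T}\Phi n_j=2\int\frac{\psi}{p_j}\,n_j^{\mathrm T}\Phi\nabla\psi.$$

By the Cauchy–Schwarz inequality, the left-hand side is at most $4\int\nabla\psi^{\mathrm T}\Phi\nabla\psi$. Since $n_j^{\mathrm T}\Sigma n_j=p_j(1-p_j)$, summation over $j$ yields the Hardy inequality

$$\int\psi^2f/p_*\le K\int\nabla\psi^{\mathrm T}\Phi\nabla\psi.\tag{A3·6}$$

*Step 3: an exponential moment.* Put

$$\nu=\{\rho\log(1/\rho)\}^{-1},\qquad t=\max_\Delta w,\qquad s=\max_{p_*\le5\rho}w.$$

Let $\chi$ be smooth with values in $[0,1]$, equal to zero for $p_*\le2\rho$ and to one for $p_*\ge3\rho$, with $|\nabla\chi|\le K/\rho$. Define

$$\phi=\chi^2e^{\nu w},\qquad\mathcal E=\int\phi\,\nabla w^{\mathrm T}\Phi\nabla w,\qquad\mathcal I=\int\phi f/p_*.$$

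Write $\mathcal R$ for any quantity bounded in modulus by $\rho^{-K}e^{\nu s}$. On $\{p_*\ge\rho\}$, the functions $f$, $\Phi$ and $\nabla w$ are bounded by fixed powers of $1/\rho$. Terms containing $\nabla\chi$ are therefore of type $\mathcal R$, and (A3·3) and (A3·4) give

$$\nu\mathcal E=\int\phi(f_B-f_A)+\mathcal R\le\int|\phi-\phi*k|f+\rho^{d+2}e^{\nu t}+\mathcal R.\tag{A3·7}$$

The part of the last integral over $\{p_*<4\rho\}$ is also of type $\mathcal R$.

Now let $p_*\ge4\rho$ and $|p'-p|_1\le\rho$. Then $\chi(p')=1$, and Proposition 3·1 gives

$$\nu|w(p')-w(p)|\le K,\qquad|\nabla^2w(p')|\le K/p_*,\qquad|\nabla w(p')|\le|\nabla w(p)|+K\rho/p_*,$$

the middle bound holding for almost every $p'$. Since $k$ is even and $\nu\rho^2\le p_*$, Taylor's formula shows that, at the point $p$,

$$|\phi-\phi*k|\le K\rho^2\nu\,\phi\,(\nu|\nabla w|^2+1/p_*).$$

By (A3·5), the integral of this expression against $f$ is at most $K\rho\nu^2\mathcal E+K\rho^2\nu\mathcal I$. As $\rho\nu\to0$, the first term can be absorbed into the left-hand side of (A3·7). Thus

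$$\mathcal E\le K\rho^2\mathcal I+\rho^{d+2}e^{\nu t}+\mathcal R.$$

On the other hand, (A3·6) with $\psi=\chi e^{\nu w/2}$ gives $\mathcal I\le K\nu^2\mathcal E+\mathcal R$. Combining these bounds, and using $\rho\nu\to0$ once more, one finds that

$$\mathcal I\le K\rho^de^{\nu t}+\rho^{-K}e^{\nu s}.\tag{A3·8}$$

*Step 4: the maximum of $w$.* This step is the argument behind Aleksandrov's maximum principle. Suppose that $t>s+1/\nu$, so that the set $O=\{w>t-1/\nu\}$ lies in $\{p_*>5\rho\}$. If $|z|<1/(2\nu)$, any maximiser of $w(p)-\sum_{j<d}z_jp_j$ over $\Delta$ belongs to $O$, and $\nabla w=z$ there. At almost every such point, $0\le-\nabla^2w\le\nabla^2\Omega_B$, whence $|\det\nabla^2w|\le f_B$. The area formula gives $\int_Of_B\ge c\nu^{1-d}$, and therefore

$$\mathcal I\ge c\rho^{d-1}e^{\nu t}.$$

Comparison with (A3·8) shows that $e^{\nu t}\le\rho^{-K}e^{\nu s}$ for small $\rho$. In all cases, then, $t\le s+K\rho\log^2(1/\rho)$. By Proposition 3·1(ii), $s\le\max_{\partial\Delta}|w|+K\rho\log(1/\rho)$. Exchanging $A$ and $B$ completes the proof of (A3·2), and hence of Proposition 3·3.

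*Proof of Proposition 3·4.* Let $\xi=e^{-G}$, so that $\mathrm{pr}(\xi>x)=e^{-\ell(x)}$. Up to translation, $X_j$ equals $c_j\xi_j^{-\gamma_j}$, $-c_j\log\xi_j$ or $-c_j\xi_j^{|\gamma_j|}$, with $c_j>0$, according as its shape parameter $\gamma_j$ is positive, zero or negative. Fix $x$ with positive coordinates.

If all the shapes are positive, then as $n\to\infty$

$$n\,\mathrm{pr}\{X_j-X_j'>c_j(n/x_j)^{\gamma_j}\text{ for some }j\}\to\ell(x).$$

Indeed, given $X'$, the probability is $1-\exp\{-\ell(x^{(n)})\}$, where $x^{(n)}\le x/n$ and $nx^{(n)}\to x$. Dominated convergence applies.

If all the shapes are negative, then

$$-n^{-1}\log\mathrm{pr}\{X_j-X_j'>c_j(nx_j)^{|\gamma_j|}\text{ for all }j\}\to\ell(x).$$

Here, given $\xi$, the probability is $\exp\{-\ell(x^{(n)})\}$, where $x^{(n)}\ge nx$, and $x^{(n)}/n\to x$ uniformly for bounded $\xi$.

Applied to a single variable, these limits show that $X_j-X_j'$ has a Pareto tail if $\gamma_j>0$ and a Weibull tail if $\gamma_j<0$, from which $c_j$ and $\gamma_j$ can be read. For $\gamma_j=0$ it is logistic with scale $c_j$. The only other case with an exponential tail is $\gamma_j=-1$, where it has a Laplace distribution. All marginal shapes and scales are thus determined. The function $\ell$ is then given by one of the two limits above or, in the Gumbel case, by Proposition 3·3.

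## APPENDIX 4

### *Proof of Proposition 5·1*

It suffices to take $d=2$, since independent variables may be appended. Let $k=K_0\log N$ and $\delta=c_0/k^2$. For real $\varphi$, put

$$A_\varphi(t)=1-\tfrac12t(1-t)+\delta t^2(1-t)^2\cos\Big(k\log\frac t{1-t}+\varphi\Big).$$

The last term and its first two derivatives are $O(c_0)$. For small $c_0$, $A_\varphi$ is therefore convex, equal to one at the endpoints, and has slopes $-\frac12$ and $\frac12$ there. It is thus a dependence function. The distance between $A_0$ and $A_\pi$ is at least $c\delta$ in each of the three senses considered.

With $t=x_1/(x_1+x_2)$, the density of $\xi=e^{-G}$ is

$$\Big[\{A_\varphi+(1-t)A_\varphi'\}(A_\varphi-tA_\varphi')+\frac{t(1-t)}{x_1+x_2}A_\varphi''\Big]\exp\{-(x_1+x_2)A_\varphi\}.$$

After carrying out the differentiations, replace the phase $k\log(x_1/x_2)+\varphi$ by a free real variable $\psi$, and call the result $F(x_1,x_2;\psi)$. The four expressions involving $A_\varphi$ become polynomials in $t$ of bounded degree, with uniformly bounded coefficients. For small $c_0$, they all exceed $\frac14$ on $[0,1]$.

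If $x_1$ is replaced by $e^{iu}x_1$, with $u$ small, then $t$, $1-t$, $x_1+x_2$ and these four polynomials are each multiplied by $1+O(u)$. Hence there is an absolute constant $0<u_0\le1$ such that $F(e^\theta x_1,x_2;\psi)$ is analytic in $\theta$ for $|\mathrm{Im}\,\theta|\le u_0$, and

$$|F(e^{iu}x_1,x_2;\psi)|\le2e^{(x_1+x_2)/4}F(x_1,x_2;\psi)\qquad(|u|\le u_0).\tag{A4·1}$$

Give a site the effect $(\theta,0)$, and write $x_{ij}$ for the values of $e^{-X_{bij}}$ at that site. The density of its $m$ observations is $g(\theta,k\theta+\varphi;x)$, where

$$g(\theta,\psi;x)=\prod_{i=1}^me^\theta F\{e^\theta x_{i1},x_{i2};\psi+k\log(x_{i1}/x_{i2})\}.$$

For all real $\theta$ and $\psi$, this is the density arising from $A_{\psi-k\theta}$. Since $E\{e^{(\xi_1+\xi_2)/4}\}\le2$ by the Cauchy–Schwarz inequality, (A4·1) implies that

$$\int|g(\theta\pm iu_0,\psi;x)|\,dx\le4^m.\tag{A4·2}$$

Let $\theta$ have the centred normal density $n(\theta)$ with variance $1/(6\log N)$, so that $|n(\theta\pm iu_0)|\le N^3n(\theta)$. The mixture density

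$$p_\varphi(x)=\int n(\theta)g(\theta,k\theta+\varphi;x)\,d\theta$$

is continuous and periodic in $\varphi$. Its $j$th Fourier coefficient is

$$a_j(x)=\frac1{2\pi}\int_0^{2\pi}e^{-ij\psi}\int n(\theta)g(\theta,\psi;x)e^{ijk\theta}\,d\theta\,d\psi.$$

For $j\ne0$, move the inner integral to the line $\mathrm{Im}\,\theta=u_0\,\mathrm{sign}(j)$. This is allowed because, for fixed $x$, $g$ grows at most exponentially in the strip. Then (A4·2) gives $\int|a_j(x)|\,dx\le4^mN^3e^{-|j|ku_0}$. As $m\le\log N$, a sufficiently large choice of $K_0$ ensures that

$$\int|p_0-p_\pi|\le2\sum_{j\ne0}\int|a_j|\le N^{-2}.$$

Draw the $N$ site effects independently from this normal distribution. The two resulting distributions of the complete data are within $1/N$ in total variation. Truncating the effects to $[-1,1]$ changes each distribution by at most $2N^{-2}$. No test can therefore distinguish the two mixtures with total error probability below $\frac12$ when $N$ is large. Applying this to the test that selects whichever of $A_0$ and $A_\pi$ is closer to $\hat A$ shows that the maximum risk is at least $c\delta$, which is of order $(\log N)^{-2}$.
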